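# Near-optimal hardness of learning Latent $k$-polytopes and Ad-mixtures from short documents, under Module-LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya and Kannan showed that a near-optimal number of documents, each with $O(\log k)$ words, determines the $k$ topics of an Ad-mixture. Their assumptions are that each topic is far in $\ell_1$ from the convex hull of the others and that each topic has nearly pure documents. Their estimator takes exponential time.

We prove that under these assumptions it cannot be replaced by any polynomial time algorithm, unless Module-LWE of dimension $N$ (rank and degree $\sqrt N$, quasi-polynomial modulus) can be solved in time $2^{O(\sqrt N\log N)}$. If that problem needs time $2^{N^{1-o(1)}}$, learning needs time $k^{(\log k)^{1-o(1)}}$ on a class of models where $k^{O(\log k)}$ suffices. The bounds hold even when every topic has exactly pure documents and all topics but one are known. They also apply to finding the number of topics.

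## 1. Introduction

In the Latent $k$-polytope problem, one must find the vertices of a polytope from heavily perturbed copies of points inside it. Topic modeling is the leading example: the vertices are topics, and a document is a few words sampled from a point of the polytope.

Bhattacharyya & Kannan (2020a) gave near-optimal sample bounds for this problem under two geometric assumptions, *Separation* and *Proximate Latent Points*. Suppose there are $d$ words and an $\Omega(1/k)$ fraction of the latent points lies near each topic. Then, up to logarithmic factors, $dk/m$ documents of length $m\ge C\ln k$ give constant $\ell_1$ error. Their estimator searches through collections of subsets of the data.

The known efficient algorithms ask for more:

- anchor words (Arora et al., 2012);
- a Dirichlet prior and linearly independent topics (Anandkumar et al., 2012);
- catchwords and dominant topics (Bansal et al., 2014);
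- perturbations that shrink polynomially with $k$ (Bhattacharyya & Kannan, 2020b; Bhattacharyya et al., 2023).

This raises a basic question. *Do the assumptions that make the polytope learnable from few documents also make it learnable quickly?* Under a standard lattice assumption, we show that they do not.

**Contributions.**

- We convert a Module-LWE sample into a document of an Ad-mixture that has well-separated topics and pure documents, with exponentially small statistical error (Theorem 3.1).
- Assuming sub-exponential hardness of Module-LWE, this rules out every polynomial time learner for documents of length $C\ln k$, for every constant $C$. With a larger modulus in the assumption, it covers lengths up to $(\ln k)^{2-c}$ (Corollary 3.3).
- Assuming near-exponential hardness, the lower bound is $k^{(\log k)^{1-o(1)}}$. A simple $k^{O(\log k)}$ algorithm shows that this is nearly optimal (Proposition 3.4).

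Our hard instances have linearly dependent topics and a prior that is not Dirichlet. The Latent $k$-polytope framework allows both. We make no claim about LDA itself, or about documents of length $\ln^2k$ or more.

**Related work.** Maximum likelihood estimation of topics (Arora et al., 2012) and inference in a given model (Sontag & Roy, 2011) are NP-hard on worst-case inputs. Those results do not address documents drawn from an identifiable model. We know of no earlier reduction from a standard assumption to topic recovery in a setting where polynomially many documents determine the topics.

Lattice-based hardness is known for Gaussian mixtures (Bruna et al., 2021; Gupte et al., 2022). The closest reduction to ours is that of Bangachev et al. (2024), which turns a dense noisy equation into a sparse one. It gives one relation among a few coordinates of a secret. We need to guess all those coordinates at a cost far below one bit each.

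Several ingredients come from earlier work:

- Lemma 4.1 adapts modulus switching (Brakerski et al., 2013; Langlois & Stehlé, 2015).
- Splitting ring elements over small primes is standard in homomorphic encryption (Gentry et al., 2012). Lin et al. (2023) use such splitting to build small tables.
- Hiding a rare component by cancelling its low moments is the idea behind the statistical query bounds of Diakonikolas et al. (2018).
- Finite exchangeable laws are *signed* mixtures of i.i.d. laws (Kerns & Székely, 2006). Lemma 4.5 makes such a mixture positive without knowing it.

Sections 2–4 contain the statements. Section A explains the ideas, and Sections B and C give the proofs.

## 2. Preliminaries and problem definition

We write $\|\cdot\|$ for the $\ell_1$ norm, Dist for $\ell_1$ distance, $CH$ for convex hull, and $\delta_w$ for the $w$-th unit vector.

**Definition 2.1** *An Ad-mixture on $d$ words consists of probability vectors $M_1,\dots,M_k\in\mathbf R^d$, called topics, and a prior distribution on $K=CH(M_1,\dots,M_k)$. A document of length $m$ is generated by drawing a latent point $P$ from the prior and then $m$ independent words from $P$.*

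*The Ad-mixture is **regular** if $k\in\{d,d+1\}$ and, for every $\ell$,*

$$\mathrm{Dist}\big(M_\ell,\ CH(M_{\ell'}:\ell'\ne\ell)\big)\ge \frac16,\qquad \Pr(P=M_\ell)\ge\frac1{24d}. \tag{1}$$

The first condition is Separation with an absolute constant. The second is Proximate Latent Points with radius zero. The sub-Gaussian condition of Bhattacharyya & Kannan (2020a) holds by their Lemma 5.4, whose proof does not use the prior. So their sample bound applies to regular Ad-mixtures. Since $k\in\{d,d+1\}$, we state our bounds in terms of $d$.

Let $r$ be a sufficiently large power of two, $N=r^2$, and $R=\mathbf Z[x]/(x^r+1)$. We identify $R$ with $\mathbf Z^r$ through coefficients and extend its multiplication to $\mathbf R^r$. For $r$-tuples of ring elements, $\langle a,s\rangle=\sum_i a_is_i$.

**Definition 2.2 (Module-LWE)** *A secret is an $s\in R^r$ whose $N$ coefficients have absolute value at most $N^2$. An $s$-sample with modulus $Q$ is a pair*

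$$\big(a,\ \langle a,s\rangle+\chi \bmod Q\big),\qquad a\text{ uniform in }(R/QR)^r,\quad \chi\sim\mathcal N(0,N^2I_r).$$

*In a uniform sample, the second entry is instead uniform in $\mathbf R^r/Q\mathbf Z^r$ and independent of $a$.*

*An algorithm solves $\mathrm{MLWE}(N,Q)$ if, for every secret $s$, it distinguishes independent $s$-samples from independent uniform samples with advantage at least $1/4$. It may draw as many samples as its running time allows.*

Short secrets are the usual normal form (Applebaum et al., 2009). Langlois & Stehlé (2015) relate the problem to worst-case problems on module lattices. All algorithms in this paper are classical. For our parameters, the attacks known to us take time $2^{N^{1-o(1)}/\log Q}$. The recent algorithms of Gao et al. (2026), for fixed rank, also take time $2^{N^{1-o(1)}}$.

**Remark 2.1** *Hardness of Ring-LWE (Lyubashevsky et al., 2010) in $\mathbf Z[X]/(X^N+1)$, with the same modulus, noise and secret size, implies hardness of $\mathrm{MLWE}(N,Q)$. Put $x=X^r$ and write $a=\sum_{i<r}a_i(x)X^i$, and likewise for $s$. The $X^0$ component of $as$ is $a_0s_0+\sum_{i\ge1}xa_{r-i}s_i$. So this component of a Ring-LWE sample is a Module-LWE sample.*

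Real arithmetic and sampling are carried out with $\mathrm{poly}(N)$ bits. This can be done with total variation error $2^{-N^2}$ per sample, which we ignore.

## 3. Hardness of learning Ad-mixtures

**Theorem 3.1 (Reduction Theorem)** *There are an absolute constant $A$ and a vocabulary size $d=d(r)=N^{\Theta(r)}$ for which the following holds. Suppose*

$$1\le m\le N,\qquad N^{A(1+m/r)}\le Q\le 2^N. \tag{2}$$

*Then there is a randomized map, running in time $d^{O(1)}$, from one sample with modulus $Q$ to one document of length $m$. Up to total variation distance $3^{-N}$:*

*(i) a uniform sample is mapped to a document of a fixed regular Ad-mixture with $d$ explicit topics $M_1,\dots,M_d$;*

*(ii) for every secret $s$, an $s$-sample is mapped to a document of a regular Ad-mixture whose topics are $M_1,\dots,M_d$ and one further topic $v_s$.*

Call an algorithm a **learner** for length $m$ if it performs one of the following two tasks. It must succeed with probability at least $2/3$ on length-$m$ documents from every regular Ad-mixture.

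- (a) Output a list, of any size, that contains a vector within distance $1/10$ of each topic.
- (b) Output the number of topics.

**Theorem 3.2** *Let $d,m,Q$ be as in Theorem 3.1, with $m\ge100\ln d$. A learner for length $m$ with running time $T\le2^N$ yields an algorithm that solves $\mathrm{MLWE}(N,Q)$ in time $T\cdot2^{O(\sqrt N\log N)}$. This remains true if the learner is given $M_1,\dots,M_d$.*

**Corollary 3.3** *Fix any $C>0$ and let $Q=2^{\lceil\ln^3N\rceil}$.*

*(i) If $\mathrm{MLWE}(N,Q)$ cannot be solved in time $2^{N^{0.51}}$, then no learner for length $\lceil C\ln d\rceil$ runs in polynomial time.*

*(ii) If for every $c>0$ it cannot be solved in time $2^{N^{1-c}}$, then for every $c\in(0,1)$ no such learner runs in time $d^{(\ln d)^{1-c}}$.*

*(iii) Fix $0<\theta<\theta'<1$ and take instead $Q=2^{\lceil N^{\theta'/2}\rceil}$. If for some $c>0$ the problem cannot be solved in time $2^{N^{1/2+c}}$, then no learner for length $\lceil(\ln d)^{1+\theta}\rceil$ runs in polynomial time.*

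The next proposition shows that part (ii) is close to best possible.

**Proposition 3.4** *There is an absolute constant $C$ such that, for $m\ge C\ln d$, an algorithm with running time $d^{O(\log d)}$ does the following on every regular Ad-mixture, with probability at least $2/3$. It outputs exactly $k$ vectors, one within distance $1/10$ of each topic.*

**Remark 3.1** *For task (a), the proof of Theorem 3.2 needs only that the list approximates $v_s$. So Corollary 3.3 also holds for the list-decoding version of learning from untrusted batches (Qiao & Valiant, 2018). In that version, each batch consists of $m$ independent draws from an unknown distribution with probability $1/(24d)$, and is arbitrary otherwise.*

## 4. From lattice samples to documents

We use the following parameters throughout:

$$\rho=2N^5,\qquad \gamma=(2r\rho+1)^{-r},\qquad D=N^7,\qquad L=N^{16},$$

$$\mathcal Z=\{z\in R:\|z\|_\infty\le(r+1)\rho\}.$$

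### 4.1. Changing the modulus to an ideal

**Lemma 4.1** *Let $\mathfrak a$ be a nonzero ideal of $R$ with $r\,[R:\mathfrak a]^{1/r}\le Q\le 2^N$. In time $r^{O(r)}$, one can map a sample to a pair $(\bar a,\bar b)\in(R/\mathfrak a)^r\times R/\mathfrak a$ so that, up to total variation distance $4^{-N}$:*

*(i) a uniform sample gives a uniform pair;*

*(ii) an $s$-sample gives a uniform $\bar a$ and $\bar b=\langle\bar a,s\rangle+z$, where $z\in\mathcal Z$ is independent of $\bar a$.*

*The law of $z$ does not depend on $\mathfrak a$, and $\Pr(z=z')\le\Pr(z=0)=\gamma$ for all $z'$.*

We call pairs with exactly these laws *idealized*, and use the same word for anything built from them.

### 4.2. Words and topics

We use a consequence of the quantitative form of Linnik's theorem (Iwaniec & Kowalski, 2004, Chapter 18). There is an absolute constant $A_0$ such that, for large $n$ and $t\ge n^{A_0}$, at least $\sqrt t$ primes up to $t$ are congruent to $1$ modulo $n$.

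Take the first $2L$ primes $q\equiv1\pmod{2r}$, and call the largest $L$ of them **slots**. Each slot satisfies $L<q\le N^{O(1)}$. For each slot, fix a root of $x^r+1$ in $\mathbf F_q$, and let $\pi_q:R\to\mathbf F_q$ be evaluation at that root.

A **word** is a triple $w=(q,p,\tau)$, where $q$ is a slot, $p\in\mathbf F_q^r$ and $\tau\in\{-1,1\}$. Thus

$$d=2\sum_q q^r=N^{\Theta(r)},\qquad \gamma\ge N^{-6r}\ge 1/d .$$

Define

$$u_w=\frac1{2Lq^r},\qquad f_w=\tau\cos\frac{2\pi\langle p,\pi_q(s)\rangle}{q}.$$

The topics are

$$M_w=\tfrac12(u+\delta_w)\ \text{ for each word } w,\qquad\text{and}\qquad v=v_s\ \text{ with } v_w=u_w(1+f_w).$$

All of these are probability vectors, and only $v$ depends on $s$.

**Lemma 4.2** *These $d+1$ topics satisfy the separation condition in (1). Also, $\|v-u\|\ge1/2$.*

### 4.3. Raw documents

A **raw document** of length $j\le m$ is made from one sample as follows.

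1. Assign an independent uniform slot to each of the $j$ positions.
2. Let $\mathfrak a$ be the intersection of $\ker\pi_q$ over the slots $q$ that occur exactly once, with $\mathfrak a=R$ if there are none. Apply Lemma 4.1 to get $(\bar a,\bar b)$.
3. At a position whose slot $q$ occurs once, draw $\lambda$ uniformly from $\mathbf F_q\setminus\{0\}$. Write the word $(q,\lambda\pi_q(\bar a),\tau)$, where $\tau$ is a random sign with mean $\cos(2\pi\lambda\pi_q(\bar b)/q)$.
4. At every other position, write an independent word from $u$, conditioned on the slot of that position.

Since $[R:\mathfrak a]\le N^{O(m)}$, condition (2) with $A$ large enough permits step 2.

We describe laws of documents by power series in variables $y=(y_w)$. An exchangeable law on $j$ words $W_1,\dots,W_j$ is determined by its polynomial $E[y_{W_1}\cdots y_{W_j}]$. The $\ell_1$ distance between two such laws is the $\ell_1$ distance between their coefficient vectors.

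A **source** supplies an exchangeable law for each $j\le m$. Its series is

$$\Lambda(y)=\sum_{j=0}^m\frac1{j!}\,E[y_{W_1}\cdots y_{W_j}].$$

We write $\equiv$ for equality of all terms of degree at most $m$. For example, independent words from $P$ have $\Lambda\equiv e^{P\cdot y}$. For a multiset $\omega$ of words, $H[\omega]$ denotes the coefficient of $\prod_{w\in\omega}y_w$ in the series $H$.

**Definition 4.3** *Let $\Omega$ be a random finite multiset of words. A series $H$ is **$\Omega$-tame** if its constant term is $1$ and*

$$|H[\omega]|\le10\,D^{-|\omega|}\Pr(\Omega=\omega)\qquad\text{for }1\le|\omega|\le m.$$

**Lemma 4.4** *Idealized raw documents made from uniform samples consist of independent words from $u$. Those made from $s$-samples have series*

$$\Lambda\equiv\gamma\,e^{v\cdot y}H_v+(1-\gamma)\,e^{u\cdot y}H_u, \tag{3}$$

*where $H_v$ and $H_u$ are $\Omega$-tame. The multiset $\Omega$ does not depend on $s$ and can be sampled in time $\mathrm{poly}(N)$.*

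### 4.4. Embedding into an Ad-mixture

**Lemma 4.5 (Embedding Lemma)** *There is a procedure that draws one document from a source and outputs a document of length $m$. Given samplers for $u$ and $\Omega$, it runs in time $\mathrm{poly}(N)$ and needs no other information about the source.*

*Suppose the source has the form (3) for some probability vector $v$ and some $\Omega$-tame $H_v,H_u$. Then the output is within total variation distance $1/N!$ of a document generated from a prior on $CH(M_1,\dots,M_d,v)$. This prior gives the point $v$ probability at least $\gamma/12$.*

## A. Sections 3 and 4: Intuition behind techniques

To reach the regime where topics are identifiable, the reduction must write $m$ independent words from a topic it does not know. It must succeed with probability $\gamma$, where $\ln(1/\gamma)$ is much smaller than $m$. A single parity relation among $m$ secret bits is of no use here, since $m-1$ bits are still left to guess.

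A lattice sample with a large modulus behaves differently. After one correct guess of its noise, the Chinese Remainder Theorem splits it into many exact equations, one for each prime, with independent coefficient vectors. Each equation becomes a word.

For plain LWE this fails because each equation has $N$ coefficients, so the vocabulary would be larger than the cost of breaking LWE. Over a module of rank and degree $\sqrt N$, each equation has only $\sqrt N$ coefficients, and the noise has only $\sqrt N$ coordinates. Both $d$ and $1/\gamma$ are then $2^{O(\sqrt N\log N)}$, while the lattice still has dimension $N$. This is the source of the quasi-polynomial gap.

Raw documents do not yet come from an Ad-mixture, for two reasons:

- a slot supplies only one equation, so repeated slots carry no signal;
- a wrong guess $z\ne0$ leaves small correlations with the secret.

We cannot treat these as negligible errors, because the learner sees far too many documents. The second effect is also what cancels the low moments of the pure documents and so keeps them hidden.

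The Embedding Lemma repairs both defects. It mixes in words from a small random vector of known law. Each defect can be rewritten as a slight reweighting of that law. The reweighting depends on the secret, but it occurs only in the analysis.

## B. Proofs for Section 3

**Proof:** (Of Theorem 3.1) With probability $1/2$, output $m$ independent words from a uniformly chosen $M_w$. Otherwise, run the procedure of Lemma 4.5 on raw documents. The running time is $r^{O(r)}=d^{O(1)}$.

For $s$-samples, Lemmas 4.1, 4.4 and 4.5 put the output within $4^{-N}+1/N!\le3^{-N}$ of a document from an Ad-mixture with topics $M_1,\dots,M_d,v$. Its prior gives each $M_w$ mass at least $1/(2d)$, and gives $v$ mass at least $\gamma/24\ge1/(24d)$. By Lemma 4.2, it is regular.

For uniform samples, (3) holds with $u$ in place of $v$ and $H_v=H_u=1$. Since $u=\sum_wu_wM_w$, the resulting prior lies in $CH(M_1,\dots,M_d)$. It is regular for the same reasons. ∎

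**Proof:** (Of Theorem 3.2) Run the learner for $T$ steps on documents produced by Theorem 3.1. The $M_w$ are explicit, so we may hand them to the learner. We will use at most $2^N+20dN$ samples. Replacing documents by exact ones, and raw documents by idealized ones, therefore changes probabilities by $o(1)$.

For task (b), accept if the answer is $d+1$. The advantage is at least $1/3-o(1)$.

For task (a), form $h=\mathrm{sign}(\hat v-u)\in\{-1,1\}^d$ for each listed vector $\hat v$. Say that a raw document of length $m$ *passes* $h$ if the average of $h$ over its words is at least $h\cdot u+1/5$. Make $20dN$ fresh raw documents, and accept if some $h$ is passed by at least $N$ of them.

With uniform samples, Hoeffding's inequality bounds each passing probability by $e^{-m/50}\le d^{-2}$. So we accept with probability at most $T(20N/d)^N=o(1)$.

With $s$-samples, suppose that $\|\hat v-v\|\le1/10$. By Lemma 4.2,

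$$h\cdot(v-u)\ge\|\hat v-u\|-\tfrac1{10}\ge\|v-u\|-\tfrac2{10}\ge\tfrac3{10}.$$

Condition on $z=0$. By (C.1) below, the raw document can be coupled with $m$ independent words from $v$ so that they agree unless a slot repeats. It therefore passes with probability at least $1-e^{-m/200}-m^2/L\ge1/2$. Since $\gamma\ge1/d$, the number of passes is binomial with mean at least $10N$. So we accept with probability at least $2/3-o(1)$.

The total time is $T\,d^{O(1)}=T\cdot2^{O(\sqrt N\log N)}$. ∎

**Proof:** (Of Corollary 3.3) Documents can be truncated, so we may assume $C\ge100$. We have $\ln d=\Theta(r\ln N)$.

In (i) and (ii), $m/r=O(\ln N)$, so (2) holds for large $r$. A polynomial time learner then solves MLWE in time $2^{O(\sqrt N\log N)}$. A learner with running time $d^{(\ln d)^{1-c}}$ solves it in time $2^{N^{1-c/2+o(1)}}$.

In (iii), $m=r^{1+\theta+o(1)}\le N$ and $(1+m/r)\ln N=N^{\theta/2+o(1)}$. So (2) holds again, and the argument for (i) applies. ∎

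**Intuition** For Proposition 3.4, we tabulate the law of the next word after every prefix of length $O(\log d)$. All these vectors lie in $K$, and some lie near each vertex. Inequality (B.1) below is the argument of Lemma A.2 of Bhattacharyya & Kannan (2020a). The final pruning follows the soft convex hull method of Bhattacharyya et al. (2023).

**Proof:** (Of Proposition 3.4) Put $\eta=10^{-6}$, $\Delta=100\eta$, $\gamma_*=1/(24d)$ and $t=\lceil2\eta^{-2}\ln(2/(\eta\gamma_*))\rceil$. Choose $C$ so that $m>t$.

For a prefix $\mathbf w$ of $t$ words, the next word has law $E[P\mid\mathbf w]\in K$. Draw $d^{O(t)}$ documents, and let $Y$ consist of the empirical next-word laws of all prefixes seen at least $d^2$ times. (For bounded $d$, raise this threshold by a constant factor.) With probability at least $2/3$, all these estimates have error at most $\eta$, and every prefix of probability at least $\gamma_*d^{-t}/4$ is included.

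Fix $\ell$. By separation, there is an $h$ with $\|h\|_\infty\le1$ and $h\cdot M_\ell\ge h\cdot M_{\ell'}+1/6$ for all $\ell'\ne\ell$. Let $\mathrm{gap}(P)=h\cdot(M_\ell-P)$. If $P\in K$ puts weight $\mu$ on the other topics, then $\mathrm{gap}(P)\ge\mu/6$ and $\|P-M_\ell\|\le2\mu$. Hence

$$\|P-M_\ell\|\le12\,\mathrm{gap}(P)\qquad\text{for all }P\in K. \tag{B.1}$$

Let $\mathcal E$ be the event that the average of $h$ over the prefix is at least $h\cdot M_\ell-\eta$. Hoeffding's inequality gives

$$\Pr(\mathcal E)\ge\gamma_*/2,\qquad \Pr\big(\mathcal E,\ \mathrm{gap}(P)>2\eta\big)\le\eta\gamma_*/2.$$

As $0\le\mathrm{gap}\le2$ on $K$, we get $E[\mathrm{gap}(P)\mid\mathcal E]\le4\eta$. By Markov's inequality, the prefixes with $\mathrm{gap}(E[P\mid\mathbf w])\le8\eta$ have total probability at least $\gamma_*/4$. So one of them is included. By (B.1), $Y$ has a point $y_\ell$ within $97\eta\le\Delta$ of $M_\ell$.

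Keep a point $y\in Y$ if its distance from $CH(y'\in Y:\|y'-y\|>50\Delta)$ exceeds $2\Delta$. A linear program checks this condition.

- If $y$ is farther than $51\Delta$ from every topic, that hull contains every $y_\ell$. So $y$ is within $2\Delta$ of it and is discarded.
- If $y=y_\ell$, each $y'$ in the definition is within $\Delta$ of some $P\in K$ with $\|P-M_\ell\|>48\Delta$. By (B.1), $\mathrm{gap}(y')>3\Delta$, while $\mathrm{gap}(y_\ell)\le\Delta$. So $y_\ell$ is kept.

Distinct topics are at distance at least $1/6>204\Delta$. A maximal set of kept points with pairwise distances above $102\Delta$ therefore consists of exactly one point within $51\Delta$ of each topic. ∎

## C. Proofs for Section 4

**Intuition** In Lemma 4.1, multiplying by a short element of $\mathfrak a$ moves the sample to the new modulus. We add Gaussian noise with a covariance chosen to erase all dependence of the error on $\mathfrak a$. This matters because $\mathfrak a$ is determined by the slots of the document.

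**Proof:** (Of Lemma 4.1) Find a nonzero $g\in\mathfrak a$ of least Euclidean length, in time $r^{O(r)}$ (Kannan, 1987). By Minkowski's theorem, $\|g\|\le r[R:\mathfrak a]^{1/r}\le Q$. The matrix $\mathbf G$ of multiplication by $g$ is invertible and has spectral norm at most $\|g\|\le Q$.

Draw independently

$$\alpha\sim\mathcal N(0,2NI_N),\qquad \beta\sim\mathcal N\big(0,\ N^8I_r-N^2\mathbf G\mathbf G^T/Q^2\big),$$

and $\zeta$ uniform in $\{-r\rho,\dots,r\rho\}^r$. Given the sample $(a,b)$, set

$$a'=ga/Q+\alpha,\qquad b'=gb/Q+\beta.$$

These are well defined modulo $\mathfrak a$, because $gR\subseteq\mathfrak a$. Output $\bar a=\lfloor a'\rfloor$ and $\bar b=\lfloor b'\rfloor+\zeta$, rounding each coefficient down.

Consider an $s$-sample. Let $\mathbf S$ be the $r\times N$ matrix of the map $\alpha\mapsto\langle\alpha,s\rangle$. Its spectral norm and the $\ell_1$ norms of its rows are at most $N^3$. Modulo $\mathfrak a$,

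$$b'=\langle a',s\rangle+\eta,\qquad \eta=(g\chi/Q+\beta)-\mathbf S\alpha .$$

The bracketed term has law $\mathcal N(0,N^8I_r)$ and is independent of $\alpha$. So the law of $\eta$ does not depend on $\mathfrak a$.

Given $\eta$, the vector $\alpha$ is Gaussian with covariance

$$\big(I/(2N)+\mathbf S^T\mathbf S/N^8\big)^{-1}\succeq NI .$$

Given $\eta$, we may therefore write $\alpha=g\alpha_1/Q+\alpha_2$, where $\alpha_1\sim\mathcal N(0,NI_N)$ and $a,\alpha_1,\alpha_2$ are independent.

By Poisson summation, each coordinate of $a+\alpha_1$ modulo $Q$ has density

$$t\mapsto 1+2\sum_{j\ge1}e^{-2\pi^2Nj^2}\cos(2\pi jt)$$

with respect to the uniform law. So $a+\alpha_1$ is within $3Ne^{-2\pi^2N}$ of uniform. Multiplication by $g/Q$ takes the uniform law modulo $Q$ to the uniform law modulo $gR$, and hence modulo $\mathfrak a$. Up to this error, $a'$ is uniform and independent of $\eta$.

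It follows that $\bar a$ is uniform, that the fractional part $\phi=a'-\bar a$ is uniform in $[0,1)^N$, and that $\bar a,\phi,\eta$ are independent. Moreover,

$$\bar b=\langle\bar a,s\rangle+z,\qquad z=\lfloor\mathbf S\phi+\eta\rfloor+\zeta.$$

Each coordinate of $\eta$ has variance at most $2N^8$. Conditioning on $\|\eta\|_\infty\le N^5$ therefore costs at most $2re^{-N^2/4}$, and it ensures $\|\lfloor\mathbf S\phi+\eta\rfloor\|_\infty\le\rho$. Since $\zeta$ is uniform, $z$ lies in $\mathcal Z$, takes each value with probability at most $\gamma$, and equals $0$ with probability exactly $\gamma$. The two errors add up to less than $4^{-N}$.

For a uniform sample, $b'$ is uniform and independent of $a'$. The same smoothing argument, without conditioning, shows that $a'$ is close to uniform. ∎

**Proof:** (Of Lemma 4.2) The $w$-th coordinate of $M_w$ is at least $1/2$. For every other topic it is at most $2u_w\le1/4$. This separates $M_w$ from the rest.

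Under $u$, the variable $f$ is symmetric, $|f|\le1$, and $E_uf^2\ge1/2$. The last fact holds because the average of $\cos^2$ in a slot is $1/2$ if $\pi_q(s)\ne0$ and is $1$ otherwise. In particular, $\|v-u\|=E_u|f|\ge1/2$.

Every $P\in CH(M_1,\dots,M_d)$ satisfies $P\ge u/2$ coordinatewise. So

$$\|P-v\|=2\sum_w(P_w-v_w)_+\ge2E_u(-f-\tfrac12)_+=E_u(|f|-\tfrac12)_+\ge\tfrac23\big(E_uf^2-\tfrac14\big)\ge\tfrac16.$$

∎

**Intuition** Given $z$, the series of a raw document factors over the slots. There are so many slots that repeats are rare. Also, a short nonzero $z$ vanishes in very few slots. These two facts bound the factors by series that do not involve $s$.

**Proof:** (Of Lemma 4.4) By the Chinese Remainder Theorem, the vectors $\pi_q(\bar a)$ used in step 3 are independent and uniform. For a uniform pair, the $\pi_q(\bar b)$ are also uniform and independent of everything else. The signs are then unbiased, which proves the first claim.

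For an $s$-sample, condition on $z$. By Lemma 4.1, this does not change the law of the slots. In step 3, $p=\lambda\pi_q(\bar a)$ is uniform and independent of $\lambda$, and

$$\lambda\pi_q(\bar b)=\langle p,\pi_q(s)\rangle+\lambda\pi_q(z).$$

Averaging over $\lambda$ shows that a slot $q$ occurring once produces the word $w$ of that slot with probability

$$L\,u_w\big(1+\kappa_q(z)f_w\big),\qquad \kappa_q(z)=\begin{cases}1&\text{if }\pi_q(z)=0,\\-1/(q-1)&\text{otherwise.}\end{cases} \tag{C.1}$$

Given $z$ and the slots, the words are independent.

Let $U_q=\sum u_wy_w$ and $G_q=\sum u_wf_wy_w$, where both sums are over the words of slot $q$. By the multinomial formula, the series given $z$ is

$$\prod_q\big(e^{U_q}+\kappa_q(z)G_q\big),$$

up to degree $m$. Since $u\cdot y=\sum_qU_q$ and $v\cdot y=\sum_q(U_q+G_q)$, equation (3) holds with

$$H_v=\prod_qe^{-G_q}\big(1+G_qe^{-U_q}\big),\qquad H_u=E\Big[\prod_q\big(1+\kappa_q(z)G_qe^{-U_q}\big)\ \Big|\ z\ne0\Big].$$

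It remains to prove tameness. Write $H\ll F$ if $|H[\omega]|\le F[\omega]$ for every $\omega$. This relation is preserved by sums and products, and $G_q\ll U_q$. For nonzero $z\in\mathcal Z$, define

$$F_z=\prod_q\Big(1+|\kappa_q(z)|\,U_q+\sum_{j\ge2}(3U_q)^j\Big).$$

Let $\bar F$ be the uniform average of $F_z$ over these $z$.

Each factor of $H_v$ has constant term $1$, has no linear term, and is $\ll e^{U_q}(1+U_qe^{U_q})\ll e^{3U_q}$. Hence $H_v\ll F_z$ for every $z$, and so $H_v\ll\bar F$.

The product inside $H_u$ is $\ll F_z$. Also $\gamma|\mathcal Z|\le(1+1/r)^r\le e$. So, given $z\ne0$, each value of $z$ has probability at most $\gamma/(1-\gamma)\le3/|\mathcal Z|$. Hence $H_u\ll3\bar F$.

Next we evaluate $F_z$ at the point $D\mathbf 1$, where each $U_q$ equals $D/L=N^{-9}$. The product of the slots $q$ with $\pi_q(z)=0$ divides $[R:zR]$, and $[R:zR]\le\|z\|^r\le N^{7r}$. Every slot exceeds $N^{16}$, so there are fewer than $r$ such slots. Thus $\sum_q|\kappa_q(z)|\le r+1$, and

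$$F_z(D\mathbf 1)\le\exp\big((r+1)N^{-9}+10LN^{-18}\big)\le2 .$$

Generate $\Omega$ as follows. Pick a uniform nonzero $z\in\mathcal Z$. For each slot independently, pick a count $0,1,2,3,\dots$ with probabilities proportional to

$$1,\quad |\kappa_q(z)|N^{-9},\quad (3N^{-9})^2,\quad (3N^{-9})^3,\ \dots$$

Then draw that many independent words from $u$ conditioned on the slot. None of these steps uses $s$.

Given $z$, the probability generating function of $\Omega$ is $F_z(Dy)/F_z(D\mathbf 1)$. Therefore

$$\Pr(\Omega=\omega)\ge\tfrac12D^{|\omega|}\bar F[\omega].$$

Both $|H_v[\omega]|$ and $|H_u[\omega]|$ are thus at most $6D^{-|\omega|}\Pr(\Omega=\omega)$. ∎

**Intuition** The series of an Ad-mixture is a positive combination of exponentials $e^{P\cdot y}$. Numerical differentiation writes each monomial as a signed combination of exponentials, and for a tame series the resulting signed weights are tiny. We add a Poisson number of random vectors to the latent point. One extra vector with a tiny signed weight then amounts to a small change in the weights of those already present.

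**Proof:** (Of Lemma 4.5) Let $\mathcal C$ be the cone generated by $M_1,\dots,M_d$. It contains $u$ and every $u+\delta_w$.

*Step 1: representing a tame series.* Put $\theta_*=1/(2N^3)$. Let $0=\theta_0<\dots<\theta_m=\theta_*$ be the extremal points of the degree-$m$ Chebyshev polynomial on $[0,\theta_*]$. Differentiating the Lagrange interpolation formula gives numbers $c_i$ such that

$$\sum_ic_i\,p(\theta_i)=p'(0)\qquad\text{for every polynomial $p$ of degree at most }m.$$

The $c_i$ alternate in sign. Taking $p$ to be the Chebyshev polynomial therefore gives $\sum_i|c_i|=2m^2/\theta_*\le4N^5$. For each word $w$,

$$y_w\equiv\sum_ic_i\big(e^{\theta_i(u+\delta_w)\cdot y}-e^{\theta_iu\cdot y}\big).$$

Choose one of these $2(m+1)$ terms with probability proportional to $|c_i|$. This gives a random vector $\xi_w\in\mathcal C$ and a random sign $\sigma_w$ with

$$y_w\equiv V\,E\big[\sigma_we^{\xi_w\cdot y}\big],\qquad V=2\sum_i|c_i|\le8N^5,\qquad\|\xi_w\|\le N^{-3}. \tag{C.2}$$

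Draw $\Omega$. If $1\le|\Omega|\le m$, draw an independent pair $(\xi_w,\sigma_w)$ for each element of $\Omega$, counted with multiplicity. For a tame series $H$, put

$$X=\sum_{w\in\Omega}\xi_w,\qquad \psi^H=\frac{H[\omega]}{\Pr(\Omega=\omega)}\,V^{|\omega|}\prod_{w\in\omega}\sigma_w\quad\text{when }\Omega=\omega.$$

If $|\Omega|$ is outside this range, put $X=0$ and $\psi^H=0$. The law of $X$ does not depend on $H$. By (C.2) and tameness,

$$H\equiv1+E\big[\psi^He^{X\cdot y}\big],\qquad\|X\|\le N^{-2},\qquad|\psi^H|\le\frac{10V}{D}\le\frac1{2N}. \tag{C.3}$$

*Step 2: the procedure.* Let $(X_1,\psi_1^H),(X_2,\psi_2^H),\dots$ be independent copies of $(X,\psi^H)$. Put $Z_i=X_1+\dots+X_i$, with $Z_0=0$. The procedure uses only the $X_i$.

1. Choose $i\in\{0,\dots,N\}$ with probability proportional to $1/i!$, and draw $Z=Z_i$. Note that $\|Z\|\le1/N$.
2. Keep $Z$ with probability $(1+\|Z\|)^m/e$. Otherwise start again.
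3. Mark each of the $m$ positions independently with probability $\|Z\|/(1+\|Z\|)$. Fill the marked positions with independent words from $Z/\|Z\|$.
4. Fill the unmarked positions with one document of the required length from the source.

Write $[F]_m$ for $m!$ times the degree-$m$ part of $F$. Given $Z$, the output is exchangeable, and its polynomial is $[\Lambda e^{Z\cdot y}]_m/(1+\|Z\|)^m$. The rejection step cancels this denominator. So the output has polynomial $[\Lambda\Phi]_m/\nu$, where

$$\Phi=\sum_{i=0}^N\frac1{i!}E\,e^{Z_i\cdot y},\qquad \nu=\sum_{i=0}^N\frac1{i!}E(1+\|Z_i\|)^m\ge1 .$$

*Step 3: positivity.* By (C.3),

$$\Phi H\equiv\Phi+\sum_{i=0}^N\frac1{i!}E\big[\psi^H_{i+1}e^{Z_{i+1}\cdot y}\big].$$

By symmetry, the $i$-th term of this sum equals

$$\frac1{(i+1)!}E\big[(\psi^H_1+\dots+\psi^H_{i+1})e^{Z_{i+1}\cdot y}\big].$$

Hence

$$\Phi H\equiv\sum_{i=0}^N\frac1{i!}E\big[(1+\psi_1^H+\dots+\psi_i^H)\,e^{Z_i\cdot y}\big]+\frac1{N!}E\big[\psi^H_{N+1}e^{Z_{N+1}\cdot y}\big]. \tag{C.4}$$

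By (C.3), every weight $1+\psi_1^H+\dots+\psi_i^H$ in the first sum lies in $[1/2,3/2]$.

Multiply (3) by $\Phi$, and apply (C.4) to $H_v$ and to $H_u$. For a nonzero vector $p\ge0$, the polynomial $[e^{p\cdot y}]_m=(p\cdot y)^m$ is $\|p\|^m$ times the polynomial of $m$ independent words from $p/\|p\|$. Consequently,

$$[\Lambda\Phi]_m=\int(P\cdot y)^m\,d\mu(P)+\mathrm{Err}.$$

Here $\mu$ comes from the first sum in (C.4), and Err comes from its last term.

The measure $\mu$ is positive. It is supported on normalizations of the vectors $v+Z_i$ and $u+Z_i$. These lie in $CH(M_1,\dots,M_d,v)$, because $u$ and $Z_i$ lie in $\mathcal C$. The total mass of $\mu$ is at most

$$e\cdot\tfrac32\cdot(1+1/N)^m\le12.$$

The term $i=0$ for $H_v$ puts mass $\gamma$ exactly at $v$. After normalization, $\mu$ is therefore a prior of the required kind.

Finally, the coefficients of Err have $\ell_1$ norm at most

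$$\frac1{N!}\cdot\frac1{2N}\cdot(1+2/N)^m\le\frac1{N!}.$$

The two unnormalized laws thus differ by at most $1/N!$ in $\ell_1$, and one of them has mass $\nu\ge1$. After normalization, their total variation distance is at most $1/N!$. ∎
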